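# Linearized Belief Propagation from a Single Identity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does a linear system reproduce the beliefs of an algorithm that multiplies and renormalizes? And how large is the error? Gatterbauer, Günnemann, Koutra and Faloutsos showed that multi-class *Belief Propagation* (BP) is approximated by a matrix equation called *Linearized Belief Propagation* (LinBP). Their derivation uses two series expansions, two normalizer calculations and a matrix inverse, and it leaves the error unquantified.

This paper gives a shorter proof that needs none of these steps. We describe what happens when *one* belief absorbs *one* message by an exact identity. Summing this identity around a node and comparing it at the two ends of an edge gives LinBP with an explicit remainder. The proof holds on every graph, for any number of classes, and at every fixed point of BP.

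## 1. INTRODUCTION

Suppose Bob wants to guess his own class from the opinions of his friends. Under BP, he multiplies his prior by one message per friend and renormalizes. Under LinBP [4], he adds up his friends' beliefs, transformed by a coupling matrix, and subtracts the part that merely echoes his own belief. The main theorem of [4] (Theorem 4 there) says that the two procedures nearly agree when beliefs, messages and couplings are close to uniform.

The proof in [4] linearizes the belief update and the message update separately, and then solves for the steady-state messages. This raises a question: *Can one elementary calculation replace all of these steps, and also tell us what "nearly" means?*

**Contributions.** We show that it can.

*(1) A short proof*: Section 4 proves the LinBP theorem from one identity (Lemma 3) and one subtraction. It uses only the triangle inequality and no outside result. The identity is exact, so the error bound requires no separate argument.

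*(2) Consequences*: Section 5 bounds the distance between the beliefs of BP and LinBP at each node and covers weighted graphs. Section 6 deduces that, for weak couplings and apart from ties, BP, LinBP and the single-pass method of [4] assign the same labels.

**Outline.** Sect. 2 fixes notation, Sect. 3 states the theorem, and Sect. 4 proves it in full. Sects. 5 and 6 give the consequences, whose proofs are in the appendix. Sect. 7 discusses earlier work, and Sect. 8 concludes.

## 2. BELIEF PROPAGATION

Consider a finite simple undirected graph with adjacency matrix $\mathbf A$, diagonal degree matrix $\mathbf D$, and neighborhoods $N(s)$. There are $k$ classes. Each node $s$ has a probability vector $\mathbf e_s\in\mathbb R^k$ of *explicit beliefs*. The $k\times k$ *coupling matrix* $\mathbf H$ is symmetric and doubly stochastic.

We write $\mathbf m_{ts}$ for the message from $t$ to $s$, and $\circ$ for the entrywise product. All products formed by BP are of the following kind.

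**DEFINITION 1 (PARTIAL BELIEF).** *For $S\subseteq N(s)$, the partial belief $\mathbf p_s^S$ is the probability vector with*
$$p_s^S(i)\;\propto\; e_s(i)\prod_{t\in S}m_{ts}(i).$$

The choice $S=\emptyset$ gives $\mathbf e_s$, and $S=N(s)$ gives the *final belief* $\mathbf b_s$. The choice $S=N(s)\setminus\{t\}$ gives the *cavity belief* $\mathbf c_{st}$, which is what $s$ believes without hearing from $t$. As in [4], messages are scaled so that their entries sum to $k$. A *fixed point* of BP is then a family of messages with
$$\mathbf m_{st}=k\,\mathbf H\,\mathbf c_{st}\qquad\text{for every directed edge } s\to t. \tag{1}$$
Whenever BP converges, its limit is such a fixed point.

## 3. LINEARIZED BELIEF PROPAGATION

Following [4], a hat denotes the *residual* from the uniform value. We subtract $1/k$ from each entry of a probability vector or of $\mathbf H$, and $1$ from each entry of a message. The matrices $\hat{\mathbf E}$ and $\hat{\mathbf B}$ have rows $\hat{\mathbf e}_s$ and $\hat{\mathbf b}_s$.

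Let $\|\cdot\|$ be the $\ell_1$-norm. We measure the strength of the couplings, and of the beliefs at $s$, by
$$h=k\max_{i,j}|\hat H(i,j)|,\qquad \delta_s=\max_{S\subseteq N(s)}\|\hat{\mathbf p}_s^S\|.$$
Notice that $\|\hat{\mathbf H}\mathbf x\|\le k\|\hat{\mathbf H}\mathbf x\|_\infty\le h\|\mathbf x\|$ for every vector $\mathbf x$. The derivation in [4] assumes $h\ll1$. We assume only $h<1$. This makes $\mathbf H$ and all messages positive, so partial beliefs are well defined.

**THEOREM 2 (LINBP WITH REMAINDER).** *At every fixed point of BP,*
$$\boxed{\;\hat{\mathbf B}=\hat{\mathbf E}+\mathbf A\hat{\mathbf B}\hat{\mathbf H}-\mathbf D\hat{\mathbf B}\hat{\mathbf H}^2+\mathbf R\;} \tag{2}$$
*where row $s$ of $\mathbf R$ satisfies*
$$\|\mathbf r_s\|\le(h^3+6h\,\delta_s)\sum_{t\in N(s)}\delta_t. \tag{3}$$
*Moreover,*
$$\delta_s\;\le\;\|\hat{\mathbf e}_s\|+2\sum_{t\in N(s)}\|\hat{\mathbf m}_{ts}\|_\infty\;\le\;\|\hat{\mathbf e}_s\|+2h\sum_{t\in N(s)}\delta_t. \tag{4}$$

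Equation 2 without $\mathbf R$ is the LinBP system. The theorem makes the approximation in [4, Theorem 4] precise in two ways.

**Under the original assumptions.** Fix the graph and $k$. Suppose, as in [4], that the residuals of the explicit beliefs and messages are small, say at most $\gamma$. Then Eq. 4 gives $\delta_s=O(\gamma)$. The three terms that LinBP keeps are $O(\gamma)$, $O(h\gamma)$ and $O(h^2\gamma)$, whereas
$$\mathbf R=O(h^3\gamma+h\gamma^2).$$
Thus we drop the same two kinds of terms as [4]: those of third order in the couplings and those of second order in the beliefs.

**In terms of the input alone.** Let $\Delta$ be the largest number of neighbors of a node, and let $\eta=\max_s\|\hat{\mathbf e}_s\|$. If $4\Delta h\le1$, then taking maxima in Eq. 4 gives $\max_s\delta_s\le2\eta$. Hence
$$\|\mathbf r_s\|\le\Delta\,(2h^3\eta+24h\eta^2),$$
with no assumption on the messages and no dependence on the number of nodes.

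## 4. DERIVATION OF LINBP

Section 4.1 computes the effect of one message (Lemma 3), and Sect. 4.2 deduces Theorem 2. We write $\langle\alpha\rangle$ for some vector of norm at most $\alpha$, possibly a different one at each occurrence.

### 4.1 Absorbing one message

**LEMMA 3 (ONE MESSAGE).** *Let $\mathbf p$ and $\mathbf c$ be probability vectors, let $\mathbf m=k\mathbf H\mathbf c$, and let $\mathbf q$ be the probability vector proportional to $\mathbf p\circ\mathbf m$. Then*

*(a)* $\;\|\mathbf q-\mathbf p\|\le2\|\hat{\mathbf m}\|_\infty\le2h\|\hat{\mathbf c}\|$, *and*

*(b)* $\;\hat{\mathbf q}=\hat{\mathbf p}+\hat{\mathbf H}\hat{\mathbf c}+\big\langle 2h\|\hat{\mathbf p}\|\,\|\hat{\mathbf c}\|\big\rangle$.

PROOF. Since $\mathbf H$ is doubly stochastic, $\hat{\mathbf m}=k\hat{\mathbf H}\hat{\mathbf c}$. Its entries sum to $0$, and $\|\hat{\mathbf m}\|_\infty\le h\|\hat{\mathbf c}\|$. The vectors $\mathbf p\circ\hat{\mathbf m}$ and $\hat{\mathbf p}\circ\hat{\mathbf m}$ differ by $\hat{\mathbf m}/k$, so they have the same entry sum $\sigma$. By definition $(1+\sigma)\mathbf q=\mathbf p+\mathbf p\circ\hat{\mathbf m}$, that is,
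$$\boxed{\;\mathbf q-\mathbf p\;=\;\mathbf p\circ\hat{\mathbf m}-\sigma\mathbf q\;=\;\hat{\mathbf H}\hat{\mathbf c}+(\hat{\mathbf p}\circ\hat{\mathbf m}-\sigma\mathbf q)\;} \tag{5}$$
Any vector $\mathbf y$ with entry sum $\sigma$ satisfies $\|\mathbf y-\sigma\mathbf q\|\le\|\mathbf y\|+|\sigma|\le2\|\mathbf y\|$. Taking $\mathbf y=\mathbf p\circ\hat{\mathbf m}$ gives (a), and taking $\mathbf y=\hat{\mathbf p}\circ\hat{\mathbf m}$ gives (b). □

### 4.2 From one message to LinBP

PROOF OF THEOREM 2. Fix $s$ and put $\alpha_t=2h\delta_s\delta_t$. Start from $\mathbf e_s$ and absorb the messages $\mathbf m_{ts}=k\mathbf H\mathbf c_{ts}$ one at a time, in any order. The vectors that can arise along the way are exactly the partial beliefs of $s$. Hence Lemma 3(a) gives Eq. 4, and Lemma 3(b) gives
$$\hat{\mathbf b}_s=\hat{\mathbf e}_s+\sum_{t\in N(s)}\big(\hat{\mathbf H}\hat{\mathbf c}_{ts}+\langle\alpha_t\rangle\big). \tag{6}$$
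At each end of an edge $s-t$, the final belief is the cavity belief after one more message. So Lemma 3(b) also gives
$$\hat{\mathbf b}_t=\hat{\mathbf c}_{ts}+\hat{\mathbf H}\hat{\mathbf c}_{st}+\langle\alpha_t\rangle,\qquad \hat{\mathbf b}_s=\hat{\mathbf c}_{st}+\hat{\mathbf H}\hat{\mathbf c}_{ts}+\langle\alpha_t\rangle.$$
Subtracting $\hat{\mathbf H}$ times the second equation from the first cancels $\hat{\mathbf c}_{st}$ and leaves
$$\hat{\mathbf c}_{ts}=\hat{\mathbf b}_t-\hat{\mathbf H}\hat{\mathbf b}_s+\hat{\mathbf H}^2\hat{\mathbf c}_{ts}+\langle2\alpha_t\rangle.$$
Inserting this into Eq. 6, we get
$$\hat{\mathbf b}_s=\hat{\mathbf e}_s+\sum_{t\in N(s)}\big(\hat{\mathbf H}\hat{\mathbf b}_t-\hat{\mathbf H}^2\hat{\mathbf b}_s\big)+\sum_{t\in N(s)}\big(\hat{\mathbf H}^3\hat{\mathbf c}_{ts}+\langle3\alpha_t\rangle\big). \tag{7}$$
Since $\hat{\mathbf H}$ is symmetric, this is row $s$ of Eq. 2. The last sum is $\mathbf r_s$, and its norm is at most $\sum_t(h^3\delta_t+3\alpha_t)$, which is Eq. 3. □

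Figure 1 shows what has become of each step of the original derivation.

| Step in [4] | Here |
|---|---|
| Expand a logarithm in the belief update | Eq. 5 |
| Divide by the reverse message and expand the quotient | Eq. 5 again |
| Determine the two normalizers approximately | Not needed |
| Solve for the messages by inverting $\mathbf I-\hat{\mathbf H}^2$ | One subtraction |
| Approximate that inverse by $\mathbf I$ | Not needed |

Figure 1: The two derivations side by side.

## 5. ADDITIONAL BENEFITS OF THE DERIVATION

In this section, we read off two variants of LinBP, check that the remainder has the right order, compare the solutions of BP and LinBP, and add edge weights.

### 5.1 Variants and sharpness

The variant LinBP\* of [4] omits the echo term $\mathbf D\hat{\mathbf B}\hat{\mathbf H}^2$. This adds at most $|N(s)|\,h^2\delta_s$ to the bound in Eq. 3.

We can also remove the cubic error. Subtracting $\hat{\mathbf H}^2$ times Eq. 6 from Eq. 7 gives
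$$(\hat{\mathbf B}-\hat{\mathbf E})(\mathbf I-\hat{\mathbf H}^2)=\mathbf A\hat{\mathbf B}\hat{\mathbf H}-\mathbf D\hat{\mathbf B}\hat{\mathbf H}^2+\mathbf R',\qquad\|\mathbf r'_s\|\le8h\,\delta_s\sum_{t\in N(s)}\delta_t. \tag{8}$$
Apart from the remainder, this is the unsimplified system [4, Eq. 29] multiplied by $\mathbf I-\hat{\mathbf H}^2$.

**EXAMPLE 4 (ONE EDGE).** *Take a single edge and $k=3$. Let $\hat{\mathbf H}=\lambda(\mathbf I-\frac13\mathbf 1\mathbf 1^\intercal)$, and let $\hat{\mathbf e}=a\,[2,-1,-1]^\intercal$ at both nodes, for small $\lambda,a>0$. Both cavity beliefs equal $\mathbf e$, and Eq. 5 gives $(1+18\lambda a^2)\,\hat{\mathbf b}=(1+\lambda+3\lambda a)\,\hat{\mathbf e}$. Therefore*
$$\mathbf r=(1-\lambda+\lambda^2)\,\hat{\mathbf b}-\hat{\mathbf e}=\frac{\lambda^3+3\lambda a\,(1-\lambda+\lambda^2-6a)}{1+18\lambda a^2}\;\hat{\mathbf e}.$$
*As $\lambda,a\to0$, this is asymptotic to $(\lambda^3+3\lambda a)\,\hat{\mathbf e}$. Since $h=2\lambda$ and $\delta_s\sim4a$, both terms in Eq. 3 have the right order.*

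### 5.2 Distance to the LinBP solution

Let $\mathcal M(\mathbf X)=\mathbf A\mathbf X\hat{\mathbf H}-\mathbf D\mathbf X\hat{\mathbf H}^2$. Let $\hat{\mathbf L}$, with rows $\hat{\boldsymbol\ell}_s$, solve the LinBP system $\hat{\mathbf L}=\hat{\mathbf E}+\mathcal M(\hat{\mathbf L})$. By Eq. 2,
$$\hat{\mathbf B}-\hat{\mathbf L}=\mathbf R+\mathcal M(\hat{\mathbf B}-\hat{\mathbf L}). \tag{9}$$
The map $\mathcal M$ is self-adjoint for the Frobenius inner product. Suppose its spectral radius $\rho$ is less than $1$, which is the convergence criterion for LinBP in [4]. Then $\hat{\mathbf L}$ exists, is unique, and satisfies
$$\|\hat{\mathbf B}-\hat{\mathbf L}\|_F\le\frac{\|\mathbf R\|_F}{1-\rho}.$$

Far from the labeled nodes (those with $\hat{\mathbf e}_s\ne\mathbf 0$), the beliefs themselves are tiny. To compare labels there, we need an error bound that decays as well. Let $g_s$ be the distance from $s$ to the nearest labeled node, called the *geodesic number* in [4]. From now on we discard connected components without a labeled node.

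**PROPOSITION 5 (LOCAL ERROR).** *Let $\theta=4\Delta h$, and assume $0<\theta\le1$. Then $\hat{\mathbf L}$ exists and is unique, and every fixed point of BP satisfies*
$$\|\hat{\mathbf b}_s-\hat{\boldsymbol\ell}_s\|\le(h^2+12\,\theta\eta)\,\eta\,\theta^{g_s}\qquad\text{for all } s.$$

### 5.3 Weighted graphs

In a weighted graph, the edge $s-t$ carries the residual coupling $\hat{\mathbf H}_{st}=A(s,t)\hat{\mathbf H}$. We now let $h=k\max|\hat H_{st}(i,j)|$, with the maximum also taken over all edges. Each use of Lemma 3 involves just one edge, so Eq. 7 holds with $\hat{\mathbf H}_{st}$ in place of $\hat{\mathbf H}$ in the summands for $t$. This proves Theorem 2 with $D(s,s)=\sum_tA(s,t)^2$, the weighted form given in [4]. Proposition 5 and its proof are unchanged.

## 6. SINGLE-PASS BELIEF PROPAGATION

We now turn from beliefs to labels. Fix a possibly weighted graph and the explicit beliefs, which need not be close to uniform. Let $\hat{\mathbf H}=\epsilon\hat{\mathbf H}_o$ for a fixed $\hat{\mathbf H}_o\neq\mathbf 0$. *Single-pass Belief Propagation* (SBP) [4] sends information only along shortest paths from the labeled nodes. Its beliefs for $\hat{\mathbf H}_o$ are $\mathbf z_s=\hat{\mathbf e}_s$ if $g_s=0$, and otherwise
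$$\mathbf z_s=\hat{\mathbf H}_o\sum_{t\in N(s):\;g_t=g_s-1}A(s,t)\,\mathbf z_t. \tag{10}$$
The *standardization* of a nonzero residual vector divides it by the standard deviation of its entries. The standardization of $\mathbf 0$ is $\mathbf 0$.

**COROLLARY 6 (SAME LABELS).** *As $\epsilon\to0^+$, uniformly over the fixed points of BP,*
$$\hat{\boldsymbol\ell}_s=\epsilon^{g_s}\big(\mathbf z_s+O(\epsilon)\big),\qquad\hat{\mathbf b}_s=\epsilon^{g_s}\big(\mathbf z_s+O(\epsilon)\big).$$
*If $\mathbf z_s\ne\mathbf 0$, the standardized beliefs of both LinBP and BP at $s$ converge to those of SBP. If $\mathbf z_s$ has a unique largest entry, all three methods give $s$ the same top class for all sufficiently small $\epsilon$.*

The statement about LinBP recovers the second theorem of [4] (Theorem 19 there). The condition $\mathbf z_s\neq\mathbf 0$ is not stated in that theorem, but it is needed.

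**EXAMPLE 7 (CANCELLATION).** *On the path $v_1-v_2-v_3-v_4$, take explicit residuals $\mathbf x,\mathbf 0,-\mathbf x,\mathbf x$, where $\hat{\mathbf H}_o\mathbf x=\mathbf x\ne\mathbf 0$. Then $\mathbf z_{v_2}=\mathbf 0$. However, $\hat{\boldsymbol\ell}_{v_1}=\mathbf x+O(\epsilon^2)$ and $\hat{\boldsymbol\ell}_{v_3}=-\mathbf x+\epsilon\mathbf x+O(\epsilon^2)$. Hence $\hat{\boldsymbol\ell}_{v_2}=\epsilon^2\mathbf x+O(\epsilon^3)$, whose standardization does not tend to $\mathbf 0$.*

## 7. RELATED WORK

**Linearizations for node labeling.** The closest work is [4], to which we owe the LinBP equation, the residual notation, the scaling of messages, and SBP. It generalizes the two-class method FaBP [6]. Later extensions treat heterogeneous networks [2] and arbitrary pairwise Markov random fields [3]. The latter again proceeds by Maclaurin expansions, and it states agreement of labels in a limit of weak priors and potentials. We work in the full setting of [4], but do not treat these more general models.

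**Linearizations in spectral methods.** First-order expansions of BP around a fixed point underlie linear response [12] and non-backtracking spectral clustering [7]. Once the equations are linear, the passage from edge variables to node variables is the calculation behind the Ihara–Bass formula [1]. See [9, Sect. 2.3.1] for an elementary account and [11] for matrix weights. Our subtraction in Sect. 4.2 is a form of this classical calculation, as is Lemma 6 of [4], and the operator in Eq. 8 is a multi-class Bethe Hessian [10]. Our contribution is to replace the expansions that precede this calculation by Eq. 5, which supplies the node equation, the edge equations and the error bound at once.

**Error analysis of BP.** Contraction arguments give sufficient conditions for BP to converge [5, 8] and control how message errors accumulate [5]. The decay estimate in the appendix is a standard argument of this kind. The fact that renormalizing at most doubles an $\ell_1$ error, used at the end of Lemma 3, is folklore.

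## 8. CONCLUSIONS

Absorbing a message shifts a belief by $\hat{\mathbf H}\hat{\mathbf c}$, up to an error bounded by a product of residuals. We showed that LinBP follows from this one fact, applied around a node and at both ends of an edge. The same few lines bound the remainder at every fixed point of BP, and a single edge shows that the bound has the right order.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathbf e_s,\ \mathbf c_{st},\ \mathbf b_s$ | explicit, cavity and final beliefs of node $s$ |
| $\hat{\boldsymbol\ell}_s,\ \mathbf z_s$ | residual beliefs of $s$ under LinBP and SBP |
| $h$ | $k$ times the largest absolute residual coupling |
| $\delta_s$ | largest residual norm of a partial belief of $s$ |
| $\eta$ | largest residual norm of an explicit belief |
| $\Delta,\ \theta$ | largest number of neighbors, and $\theta=4\Delta h$ |
| $g_s$ | distance from $s$ to the nearest labeled node |
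| $\langle\alpha\rangle$ | a vector of $\ell_1$-norm at most $\alpha$ |

## B. PROOFS

### B.1 Proofs for Sect. 5: Additional benefits

Write $N[s]=N(s)\cup\{s\}$.

**LEMMA 8 (DECAY).** *Let $0<\theta\le1$. If nonnegative numbers $x_s$ satisfy $x_s\le a\,\theta^{g_s}+\frac\theta2\max_{t\in N[s]}x_t$ for all $s$, then $x_s\le2a\,\theta^{g_s}$ for all $s$.*

PROOF. Let $K=\max_sx_s/\theta^{g_s}$. For $t\in N[s]$ we have $g_t\ge g_s-1$, so $x_t\le K\theta^{g_s-1}$. Hence $K\le a+K/2$. □

**Proposition 5: Local error.**

PROOF. For any matrix $\mathbf X$ with rows $\mathbf x_t$, row $s$ of $\mathcal M(\mathbf X)$ satisfies
$$\|\mathcal M(\mathbf X)_s\|\le\Delta(h+h^2)\max_{t\in N[s]}\|\mathbf x_t\|\le\frac\theta2\max_{t\in N[s]}\|\mathbf x_t\|. \tag{11}$$
Thus $\mathcal M$ is a contraction for the maximum row norm, so $\hat{\mathbf L}$ exists and is unique.

Since $\|\hat{\mathbf e}_s\|\le\eta\,\theta^{g_s}$, Eq. 4 and Lemma 8 give $\delta_s\le2\eta\,\theta^{g_s}$. In particular, $\sum_{t\in N(s)}\delta_t\le2\Delta\eta\min(1,\theta^{g_s-1})$. Equation 3 now yields
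$$\|\mathbf r_s\|\le2\Delta h^3\eta\,\theta^{g_s-1}+24\Delta h\,\eta^2\theta^{g_s}=\big(\tfrac12h^2+6\,\theta\eta\big)\,\eta\,\theta^{g_s}.$$
By Eqs. 9 and 11, Lemma 8 applies to $x_s=\|\hat{\mathbf b}_s-\hat{\boldsymbol\ell}_s\|$ with $a=(\frac12h^2+6\theta\eta)\,\eta$. This gives the claim. □

### B.2 Proofs for Sect. 6: SBP

**Corollary 6: Same labels.**

PROOF. Both $h$ and $\theta$ are constant multiples of $\epsilon$, so $\theta\le1$ for small $\epsilon$. Applying Eq. 11 and Lemma 8 to $\hat{\mathbf L}=\hat{\mathbf E}+\mathcal M(\hat{\mathbf L})$ gives $\hat{\boldsymbol\ell}_t=O(\epsilon^{g_t})$ for all $t$. In row $s$ of this system, the echo term and the terms from neighbors with $g_t\ge g_s$ are therefore $O(\epsilon^{g_s+1})$. What remains is
$$\hat{\boldsymbol\ell}_s=\hat{\mathbf e}_s+\epsilon\hat{\mathbf H}_o\sum_{t\in N(s):\;g_t=g_s-1}A(s,t)\,\hat{\boldsymbol\ell}_t+O(\epsilon^{g_s+1}).$$
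Comparing with Eq. 10, induction on $g_s$ gives the expansion of $\hat{\boldsymbol\ell}_s$. Proposition 5 gives $\hat{\mathbf b}_s-\hat{\boldsymbol\ell}_s=O(\epsilon^{g_s+1})$, and hence the expansion of $\hat{\mathbf b}_s$.

Dividing by $\epsilon^{g_s}$ changes neither the standardization nor the top class. Standardization is continuous at every nonzero vector whose entries sum to $0$, and a unique largest entry remains largest under small perturbations. This proves the last two claims. □
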